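# Sharp Dimension-Free Accuracy for Multiagent Saddle-Point Problems with Gradients Evaluated at Displaced Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex-concave saddle-point problems over a network whose agents cannot choose exactly where their gradients are evaluated. An adversary moves each request to a feasible point within distance $\xi$, and the agent is told that point. The constraint set is known and has a bounded ratio of outer to inner radius, and the final answer is not moved. For objectives of Hölder smoothness $s\ge1$, we give a dual averaging method with expected duality gap $O(T^{-1/2}+\xi^{\max\{1,s-1\}})$ after $T$ iterations. It uses at most two noisy gradients per agent and iteration on average, and its constants do not depend on the dimension. For minimization problems the exponent improves to $\max\{\min\{s,2\},s-1\}$. Both exponents are optimal for every $s$, among all randomized methods with $Q$ oracle calls, once the dimension is of order $\xi^{-2}\log Q$. With exact function values and exponentially many calls, the optimal exponent is $s$.

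## 1. Introduction

Yuan and Yang [1] analyze distributed dual averaging for saddle-point problems in which each projection returns some feasible point within distance $\xi_k$ of the exact one. Their error bound is linear in the tolerances. They conclude that $\xi_k=O(k^{-a})$ preserves the rate $O(1/\sqrt T)$ when $a\ge1/2$, and they remark that the rate is lost for smaller $a$.

A projection error has two effects in that method. It moves the point that is reported, which costs order $\xi$ even for a linear objective. It also moves the point at which the gradient is evaluated. The second effect differs from an ordinary gradient error, because the agent knows where the gradient was taken. It occurs on its own when an accurate iterate is stored but gradients are computed at a rounded copy, as in [4]. We isolate this effect and ask:

*How accurately can a saddle point be found from gradients at displaced points, and how does the answer depend on smoothness?*

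*Literature Review.* Dual averaging is due to Nesterov [2], and its distributed form to Duchi, Agarwal, and Wainwright [3]. Apart from [1], the closest result is that of Devolder, Glineur, and Nesterov [5]. For convex minimization with a Lipschitz gradient, they show that computing at shifted points gives an inexact oracle of accuracy $O(\xi^2)$. Additive gradient errors are treated in [6, 7]. Applied to a displacement, those results give $O(\xi)$ however smooth the objective is. Higher-order smoothness is exploited in derivative-free optimization [8, 9], where the errors affect the values and the evaluation points are chosen freely. We know of no earlier dimension-free guarantee below order $\xi^2$ for adversarial displacements on general smooth convex problems.

Several of our tools have precedents. In scattered-data approximation, norming-set arguments recover a function of smoothness $q$ to accuracy $O(\xi^q)$ from a $\xi$-dense sample [10, 11], using a number of points that grows with the dimension. We use the same contraction principle adaptively, and we sum the resulting series by the von Neumann–Ulam method [12]. One of our routines is a randomized form of error feedback [13]. Hiding a random direction is a standard device in lower bounds [14–16].

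Our contribution is to determine the exponent of $\xi$ in the best attainable error, for a known constraint set with bounded ratio of outer to inner radius. In the table, $s=1$ means a Lipschitz objective, $s=2$ a Lipschitz gradient, and $s=3$ a Lipschitz Hessian.

| Setting | $1\le s\le2$ | $2\le s\le3$ | $s\ge3$ |
|---|---|---|---|
| Saddle point, dimension-free number of calls | $1$ | $s-1$ | $s-1$ |
| Minimization, dimension-free number of calls | $s$ | $2$ | $s-1$ |
| Either problem, exact values and unlimited calls | $s$ | $s$ | $s$ |

The upper bounds with exponent $1$, and with exponent $\min\{s,2\}$ for minimization, follow the ideas of [1, 5]. The main new results are the dimension-free upper bound $\xi^{s-1}$ and the matching lower bounds, including the two intervals on which extra smoothness gains nothing. We also show that saddle-point problems obey the second row if gradients can be evaluated slightly outside the constraint set. The difference between the first two rows is therefore caused by the feasibility requirement of [1].

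Section 2 describes the model, Section 3 states the method and the results, and Section 4 concludes. The proofs are in the Appendix.

*Notation and Terminology.* Vectors carry the Euclidean norm and derivatives carry the induced operator norm. We write $\mathbb B^d$ for the unit ball of $\mathbb R^d$ and $\Pi$ for the projection onto the constraint set $\mathcal X$. The letters $C$ and $c$ denote positive constants that depend only on $s$ and on the radius $D$ in (2). They may change from line to line.

## 2. Problem Setup

*2.1. Communication Network Model.* There are $N$ agents. At iteration $k$ they exchange vectors according to a deterministic matrix $P(k)=[p_{ij}(k)]$. Agent $i$ hears from agent $j$ when $p_{ij}(k)>0$.

*2.2. Multiagent Saddle-Point Problem.* The agents wish to solve

$$\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \mathsf L(w,z),\qquad \mathsf L=\sum_{i=1}^N\mathsf L^i. \tag{1}$$

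The sets $\mathcal W\subset\mathbb R^n$ and $\mathcal Z\subset\mathbb R^m$ are compact and convex, and $\mathsf L^i$ is a convex-concave function accessible to agent $i$. The set $\mathcal X=\mathcal W\times\mathcal Z$ is known to all agents and is normalized so that

$$\mathbb B^{n+m}\subset\mathcal X\subset D\,\mathbb B^{n+m}. \tag{2}$$

Let $\mathsf L^*$ be the value of (1). Let $\mathbf G^i=(\nabla_w\mathsf L^i,-\nabla_z\mathsf L^i)$, with subgradients and supergradients in the nonsmooth case. We use two error measures:

$$\operatorname{Err}(w,z)=|\mathsf L(w,z)-\mathsf L^*|,\qquad \operatorname{Gap}(w,z)=\max_{z'\in\mathcal Z}\mathsf L(w,z')-\min_{w'\in\mathcal W}\mathsf L(w',z).$$

The first is the criterion of [1], and $\operatorname{Err}\le\operatorname{Gap}$. We prove upper bounds for $\operatorname{Gap}$ and lower bounds for $\operatorname{Err}$, so each theorem applies to both.

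*2.3. Displaced Gradients.* A *call* by agent $i$ at a point $y\in\mathcal X'$, with tolerance $\xi\in(0,1/2]$, returns a pair

$$\big(x,\ \mathbf G^i(x)+\phi\big),\qquad x\in\mathcal X',\quad\|x-y\|\le\xi, \tag{3}$$

where $\phi$ is noise. The point $x$ may depend arbitrarily on the functions and on the past. The agents' random choices are independent of the past. We distinguish three cases and attach an index $\kappa$ to each.

- *General case* ($\kappa=1$): $\mathcal X'=\mathcal X$. The conditions on $x$ are then those imposed on the approximate projection in [1].
- *Minimization case* ($\kappa=2$): $\mathcal X'=\mathcal X$, and the $\mathsf L^i$ do not depend on $z$.
- *Margin case* ($\kappa=2$): $\mathcal X'=2\mathcal X$, and the $\mathsf L^i$ are convex-concave on $2\mathcal X$. Problem (1) is still posed on $\mathcal X$.

The critical exponent will be

$$\rho_\kappa(s)=\max\{\min\{s,\kappa\},\ s-1\}.$$

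## 3. Main Results

*3.1. The Method and Assumptions.* Starting from $\varphi^i_0=0$, agent $i$ computes

$$y^i_k=\Pi\!\left(-\varphi^i_k/\alpha_k\right),\qquad \varphi^i_{k+1}=\sum_{j=1}^Np_{ij}(k)\varphi^j_k+g^i_k, \tag{4}$$

and reports $\widehat y^{\,i}_T=\frac1T\sum_{k<T}y^i_k$. The vector $g^i_k$ is produced by one of three routines, run at $y=y^i_k$ with tolerance $\xi=\xi_k$.

**Routine P (plain).** Make one call at $y$ and return the observed gradient.

**Routine R (recentering; margin case).** Set $u_0=y$. At step $l=0,1,\dots$, make a call at $u_l$ and receive $(x_l,\widetilde{\mathbf G}_l)$. With probability $1/2$, stop and return $\widetilde{\mathbf G}_l$. Otherwise continue with $u_{l+1}=y-2(x_l-u_l)$.

The third routine needs some notation. For an integer $r\ge2$, let $\Lambda_1,\dots,\Lambda_r$ be the Lagrange basis polynomials for the nodes $1,\dots,r$. For $K\ge1$ and $\mu,\nu\in\{1,\dots,r\}$, define

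$$c_{\mu\nu}=\Lambda_\mu(0)\big(\Lambda_\nu(0)-\Lambda_\nu(1/K)\big),\qquad Y_{\mu\nu}(y,x)=(1-\mu rK\xi)\big(y+\nu K(x-y)\big). \tag{5}$$

By the mean value theorem,

$$\sum_{\mu,\nu}|c_{\mu\nu}|\le\frac AK,\qquad A:=1+\sum_\mu|\Lambda_\mu(0)|\cdot\sum_\nu\max_{[0,1]}|\Lambda_\nu'|. \tag{6}$$

**Routine E (extrapolation; $s>2$).** Let $r=\lceil s\rceil-1$ and $K=4Ar^2$. If $r^2K\xi>1$, use Routine P. Otherwise set $u_0=y$ and $\gamma_0=1$. At step $l=0,1,\dots$, make a call at $u_l$ and receive $(x_l,\widetilde{\mathbf G}_l)$. With probability $1/2$, stop and return $\gamma_0\widetilde{\mathbf G}_0+\dots+\gamma_l\widetilde{\mathbf G}_l$. Otherwise draw $(\mu,\nu)$ uniformly and continue with

$$u_{l+1}=Y_{\mu\nu}(u_l,x_l),\qquad\gamma_{l+1}=2r^2c_{\mu\nu}\gamma_l.$$

Routine E corrects a displacement by asking again at a magnified copy of it. The new request is also displaced, but it enters with a smaller weight. Each routine makes at most two calls in expectation.

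*Assumption 1 (connectivity).* There is an integer $B\ge1$ such that, for every $k\ge0$, the links used at iterations $kB,\dots,(k+1)B-1$ form a strongly connected graph.

*Assumption 2 (weights).* Each $P(k)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\zeta>0$.

*Assumption 3 (smoothness of order $s$).* Let $s\ge1$ and $r=\lceil s\rceil-1$. On $\mathcal X'$, each $\mathsf L^i$ and its derivatives up to order $r$ have norm at most $M$. Moreover, $\|\mathbf G^i\|\le M$ and

$$\|\nabla^r\mathsf L^i(x)-\nabla^r\mathsf L^i(x')\|\le M\|x-x'\|^{s-r}.$$

*Assumption 4 (noise).* Conditionally on the past and on $x$, the noise in (3) has mean zero and second moment at most $\Phi^2$.

*3.2. Convergence Results.* Put $S=2(M+\Phi)$, $V=1-\zeta/(4N^2)$, and $R=NB/(V^2(1-V))$.

**Theorem 5.** *Let (2) and Assumptions 1–4 hold, and run (4) with $\alpha_k=C_\alpha\sqrt{k+1}$, where $C_\alpha>0$. If $s>\kappa+1$, use Routine E. Otherwise use Routine R in the margin case and Routine P in the other two cases. Then, for every agent $i$ and every $T\ge1$,*

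$$\mathbb E\operatorname{Gap}(\widehat y^{\,i}_T)\le\frac N{\sqrt T}\left(\frac{C_\alpha D^2}2+\frac{(1+6R)S^2}{C_\alpha}+DS\right)+\frac{CNM}T\sum_{k=0}^{T-1}\xi_k^{\rho_\kappa(s)}. \tag{7}$$

Without noise, the correction can be made deterministically.

**Theorem 6.** *Let (2) and Assumption 3 hold with $s>2$, and let $\Phi=0$. Given $y\in\mathcal X$, agent $i$ can deterministically compute $\mathbf G^i(y)$ to within $CM\xi^{s-1}$ from at most $2(\log_2(2/\xi))^C$ calls of tolerance $\xi$.*

*Remark 7.* Theorem 6 can be combined with any method that tolerates additive gradient errors. For example, mirror-prox with gradient errors of norm $\varepsilon$ has gap $O(1/T+\varepsilon)$ after $T$ steps [7]. A single agent with noiseless calls therefore reaches any accuracy $\varepsilon\ge CM\xi^{s-1}$ with the usual $O(1/\varepsilon)$ calls, up to a factor polylogarithmic in $1/\xi$.

*3.3. Lower Bounds.* We state the lower bounds for $N=1$. They extend to networks by giving every agent the same function.

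**Theorem 8.** *Fix $s\ge1$ and one of the three cases. Let $0<\xi\le\omega\le1/2$, $Q\ge1$, and*

$$d\ge8\omega^{-2}\ln(4Q+4).$$

*There are a set $\mathcal X$ of dimension at most $d+2$, satisfying (2) with $D=2$, and a deterministic displacement rule of tolerance $\xi$, with the following property. For every randomized method that makes at most $Q$ calls in expectation and outputs $\widehat y\in\mathcal X$, some function satisfying Assumption 3 gives*

$$\mathbb E\operatorname{Err}(\widehat y)\ge cM\,\xi^{\max\{s,\kappa+1\}}/\omega. \tag{8}$$

*This holds even if the calls are noiseless and reveal the value and all derivatives of $\mathsf L$ at the displaced point.*

**Theorem 9.** *Let $N=1$, let (2) and Assumption 3 hold, and let the calls be noiseless and also return $\mathsf L(x)$.*

*(a) A deterministic method attains $\operatorname{Gap}\le CM\xi^s$ with at most $2(3D/\xi^s)^{n+m}(\log_2(2/\xi))^C$ calls.*

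*(b) In each of the three cases, with $\mathcal X=[-1,1]^2$, every method has $\mathbb E\operatorname{Err}\ge cM\xi^s$ on some instance, however many calls it makes.*

Theorem 8 with $\omega=\xi$ gives the exponent $\max\{s-1,\kappa\}$, which equals $\rho_\kappa(s)$ for $s\ge\kappa$. Theorem 9(b) covers $s<\kappa$. Hence the exponent in (7) is optimal for every $s\ge1$.

**Corollary 10.** *Fix $s$, $D\ge2$, one of the three cases, and the constants in Assumptions 1–4. Let $\xi_k=\frac12(k+1)^{-a}$ with $a\ge0$, and consider methods that make at most two calls per agent and iteration in expectation. Some such method has expected error $O(1/\sqrt T)$, uniformly over all dimensions and all instances satisfying (2), if and only if*

$$a\ge\frac1{2\rho_\kappa(s)}.$$

*Proof.* If $a\rho_\kappa(s)\ge1/2$, the sum in (7) is at most $2\sqrt T$. Conversely, all calls in the first $T$ iterations have tolerance at least $\xi=\xi_{T-1}$. Applying the lower bounds with this $\xi$ and $Q=2NT$ gives an error of order at least $T^{-a\rho_\kappa(s)}$. ∎

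*Remark 11.* In the general case, the threshold $a=1/2$ of [1] thus binds all these methods when $s\le2$, even though the agents know $\mathcal X$ exactly. For $s>2$ it drops to $1/(2s-2)$. Taking $\omega$ to be a small constant in Theorem 8 also shows that, for $s\ge\kappa+1$ and small $\xi$, the accuracy in Theorem 9(a) requires a number of calls exponential in the dimension.

*Remark 12.* The displaced point must be revealed for smoothness to help. Consider $\mathsf L=(w\mp\xi/2)z$ on $[-1,1]^2$. Suppose that the oracle clips the requested $w$ to $[-1+\xi/2,1-\xi/2]$ and then adds $\pm\xi/2$. The observed gradients are the same for both signs, and every point has gap at least $\xi/2$ for one of them.

## 4. Conclusion

For known constraint sets with bounded ratio of outer to inner radius, gradients at observed, adversarially displaced points determine a solution to accuracy of order $\xi^{\rho_\kappa(s)}$ at dimension-free cost, and to no better order. Distributed dual averaging attains this accuracy with a correction that uses two calls on average. We have not determined the sharp trade-off among accuracy, dimension, and number of calls between the levels $\xi^{\rho_\kappa(s)}$ and $\xi^s$.

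## Appendix

### A. Proofs of the Upper Bounds

Let $q>1$. In Lemmas A.1 and A.2 we put $r=\lceil q\rceil$, and constants depend on $q$ and $D$. A map $F$ from $\mathcal X'$ to a Euclidean space has *order $q$* if $\|F\|\le M$ and, for every $y\in\mathcal X$, some polynomial map $F_y$ of degree at most $r-1$ satisfies

$$\|F(x)-F_y(x)\|\le M\|x-y\|^q\qquad(x\in\mathcal X').$$

By Assumption 3 and Taylor's theorem, $\mathbf G^i$ has order $s-1$ when $s>2$, and $\mathsf L^i$ has order $s$ when $s>1$.

**Lemma A.1.** *Let $F$ have order $q$, and let $K\ge1$ satisfy $r^2K\xi\le1$. Let $y\in\mathcal X$ and $x\in\mathcal X'$ satisfy $\|x-y\|\le\xi$. Then the points $Y_{\mu\nu}=Y_{\mu\nu}(y,x)$ lie in $\mathcal X$, and*

$$F(y)=F(x)+\sum_{\mu,\nu}c_{\mu\nu}F(Y_{\mu\nu})+e,\qquad\|e\|\le CMK^{q-1}\xi^q. \tag{A.1}$$

*Proof.* Put $\lambda=\mu rK\xi\in(0,1]$. Then $Y_{\mu\nu}=(1-\lambda)y+\lambda u$, where $u=(1-\lambda)\nu K(x-y)/\lambda$ has norm at most $1$. By (2), $Y_{\mu\nu}\in\mathcal X$ and $\|Y_{\mu\nu}-y\|\le2Dr^2K\xi$.

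For real $\mu$ and $\nu$, the expression $F_y\big((1-\mu rK\xi)(y+\nu K(x-y))\big)$ is a polynomial of degree at most $r-1$ in each variable. It therefore equals its Lagrange interpolant on $\{1,\dots,r\}^2$. Evaluating at $(0,0)$ and at $(0,1/K)$ and subtracting gives

$$F_y(y)-F_y(x)=\sum_{\mu,\nu}c_{\mu\nu}F_y(Y_{\mu\nu}).$$

By (6), replacing $F_y$ with $F$ creates an error of norm at most $M\xi^q+(A/K)M(2Dr^2K\xi)^q$. ∎

**Lemma A.2.** *Let $F$ have order $q$, and let each call return $x$ and $F(x)$. For any $y\in\mathcal X$, one can deterministically compute $F(y)$ to within $CM\xi^q$ from at most $2(\log_2(2/\xi))^C$ calls.*

*Proof.* Define

$$W_0=1,\qquad K_l=2AW_l^{-1/q},\qquad W_{l+1}=AW_l/K_l=\tfrac12W_l^{1+1/q}.$$

Let $J$ be the first index with $W_J\le(2Ar^2\xi)^q$. For $l<J$ we have $K_l\ge1$ and $r^2K_l\xi<1$.

At stage $l$, we represent $F(y)$ as the sum of a known vector, an error, and a linear combination of at most $r^{2l}$ values of $F$ at known points of $\mathcal X$. The coefficients of this combination have absolute sum at most $W_l$. At stage $0$, the combination is $F(y)$ itself. To pass to the next stage, make one call at each of the points and apply (A.1) with $K=K_l$. By (6), the new coefficients have absolute sum at most $W_{l+1}$. The error grows by at most

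$$CMW_lK_l^{q-1}\xi^q\le CMW_l^{1/q}\xi^q\le CM2^{-l/q}\xi^q.$$

At stage $J$, discard the remaining combination, whose norm is at most $MW_J\le CM\xi^q$. The total error is at most $CM\xi^q$.

It remains to count the calls when $J\ge1$. The recursion gives $\log_2(1/W_l)=q((1+1/q)^l-1)$. Since $W_{J-1}>\xi^q$, it follows that $(1+1/q)^{J-1}<\log_2(2/\xi)$. The number of calls is therefore at most

$$\sum_{l<J}r^{2l}\le2r^{2(J-1)}\le2\big(\log_2(2/\xi)\big)^{2\ln r/\ln(1+1/q)}.\qquad∎$$

*Proof of Theorem 6.* Apply Lemma A.2 to $F=\mathbf G^i$. ∎

*Proof of Theorem 9(a).* Choose $\xi^s$-nets $\mathcal W_0\subset\mathcal W$ and $\mathcal Z_0\subset\mathcal Z$ whose product has at most $(3D/\xi^s)^{n+m}$ points. At each of these points, compute an estimate $\widetilde{\mathsf L}$ within $CM\xi^s$ of $\mathsf L$. Use Lemma A.2 if $s>1$, and a single call if $s=1$.

Let $\widehat w$ minimize $\max_{z\in\mathcal Z_0}\widetilde{\mathsf L}(\cdot,z)$ over $\mathcal W_0$, and let $\widehat z$ maximize $\min_{w\in\mathcal W_0}\widetilde{\mathsf L}(w,\cdot)$ over $\mathcal Z_0$. Since $\mathsf L$ is $M$-Lipschitz, we have $\max_z\mathsf L(\widehat w,z)\le\mathsf L^*+CM\xi^s$ and $\min_w\mathsf L(w,\widehat z)\ge\mathsf L^*-CM\xi^s$. ∎

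For $y=(w,z)$ and $u=(w',z')$, put $\Delta^i(y,u)=\mathsf L^i(w,z')-\mathsf L^i(w',z)$. This function is convex and $2M$-Lipschitz in $y$. Convexity-concavity and Assumption 3 give

$$\Delta^i(x,u)\le\langle\mathbf G^i(x),x-u\rangle,\qquad\langle\mathbf G^i(x)-\mathbf G^i(y),x-y\rangle\le2M\|x-y\|^{\min\{s,2\}}. \tag{A.2}$$

**Lemma A.3.** *Let $g$ be the output at $y\in\mathcal X$ of the routine prescribed in Theorem 5. Conditionally on the past, $\mathbb E\|g\|^2\le S^2$ and*

$$\Delta^i(y,u)\le\langle\mathbb Eg,y-u\rangle+CM\xi^{\rho_\kappa(s)}\qquad\text{for all }u\in\mathcal X. \tag{A.3}$$

*Proof.* We omit the index $i$ and write $J$ for the step at which a routine stops.

*Routine P.* The moment bound is immediate, and $\mathbb Eg=\mathbb E\mathbf G(x)$. By (A.2),

$$\Delta(y,u)\le\Delta(x,u)+2M\xi\le\langle\mathbf G(x),y-u\rangle+3M\xi.$$

In the minimization case we have instead

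$$\mathsf L(y)-\mathsf L(u)\le\langle\mathbf G(y),y-x\rangle+\langle\mathbf G(x),x-u\rangle\le\langle\mathbf G(x),y-u\rangle+2M\xi^{\min\{s,2\}}.$$

Taking expectations gives (A.3) for $s\le\kappa+1$.

*Routine R.* All requests are within $2\xi\le1$ of $y$, so they lie in $2\mathcal X$. Each stopping decision is independent of the call just made. Hence $\mathbb Eg=\mathbb E\mathbf G(x_J)$ and $\mathbb E\|g\|^2\le M^2+\Phi^2$.

Put $d_l=x_l-u_l$ and $a_l=\mathbb E[\mathbf 1_{J\ge l}d_l]$, with $d_{-1}=a_{-1}=0$. Then $x_l-y=d_l-2d_{l-1}$, so $\|x_J-y\|\le3\xi$. Since $\mathbb E[\mathbf 1_{J\ge l}d_{l-1}]=a_{l-1}/2$ and $a_l\to0$,

$$\mathbb E[x_J-y]=\frac12\sum_{l\ge0}\mathbb E\big[\mathbf 1_{J\ge l}(d_l-2d_{l-1})\big]=\frac12\sum_{l\ge0}(a_l-a_{l-1})=0.$$

Jensen's inequality and (A.2) now give

$$\Delta(y,u)\le\mathbb E\langle\mathbf G(x_J),x_J-u\rangle=\langle\mathbb Eg,y-u\rangle+\mathbb E\langle\mathbf G(x_J)-\mathbf G(y),x_J-y\rangle.$$

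The last term is at most $2M(3\xi)^{\min\{s,2\}}$.

*Routine E.* If $r^2K\xi>1$, the bound $3M\xi$ for Routine P is at most $CM\xi^{s-1}$. Otherwise, all requests lie in $\mathcal X$ by Lemma A.1. Set $\gamma_l=0$ for $l>J$. By (6) and the choice of $K$, we have $|\gamma_l|\le2^{-l}$, so Minkowski's inequality gives $\mathbb E\|g\|^2\le S^2$.

The weight $\gamma_l$ is fixed before call $l$, so $\mathbb Eg=\sum_l\mathbb E[\gamma_l\mathbf G(x_l)]$. Averaging over the random choices that follow call $l$ and applying (A.1) gives

$$\mathbb E[\gamma_{l+1}\mathbf G(u_{l+1})]=\mathbb E\big[\gamma_l\big(\mathbf G(u_l)-\mathbf G(x_l)-e_l\big)\big],\qquad\|e_l\|\le CM\xi^{s-1}.$$

Summing over $l$ yields $\mathbf G(y)-\mathbb Eg=\sum_l\mathbb E[\gamma_le_l]$, which has norm at most $CM\xi^{s-1}$. The claim follows from (A.2) at the point $y$ and from $\|y-u\|\le2D$. ∎

We also use two published results.

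**Lemma A.4** (see [17]; also [1, Lemma A.1]). *Let $\mathbf P(k,l)=P(k-1)\cdots P(l)$ and $\mathbf P(k,k)=I$. Under Assumptions 1 and 2,*

$$\big|[\mathbf P(k,l)]_{ij}-1/N\big|\le V^{\lceil(k-l)/B\rceil-2}.$$

**Lemma A.5** (see [2, 3]). *Let $\alpha_k>0$ be nondecreasing, let $a_k$ be arbitrary vectors, and let $u_k=\Pi(-\alpha_k^{-1}\sum_{l<k}a_l)$. Then, for all $u\in\mathcal X$,*

$$\sum_{k<T}\langle a_k,u_k-u\rangle\le\frac{\alpha_{T-1}}2\|u\|^2+\sum_{k<T}\frac{\|a_k\|^2}{2\alpha_k}.$$

*Proof of Theorem 5.* Let $m^j_k$ be the conditional mean of $g^j_k$ given the history before iteration $k$. Let $\bar\varphi_k$, $\bar g_k$, and $\bar m_k$ denote averages over the agents, and put $y^\circ_k=\Pi(-\bar\varphi_k/\alpha_k)$. Double stochasticity gives $\bar\varphi_{k+1}=\bar\varphi_k+\bar g_k$ and

$$\varphi^i_k-\bar\varphi_k=\sum_{l=1}^k\sum_j\big([\mathbf P(k,l)]_{ij}-1/N\big)g^j_{l-1}.$$

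By Lemma A.4 and the nonexpansiveness of $\Pi$, we have $\mathbb E\|y^i_k-y^\circ_k\|\le RS/\alpha_k$.

By Lemma A.3, for every agent $j$ and every $u\in\mathcal X$,

$$\Delta^j(y^i_k,u)\le\langle m^j_k,y^\circ_k-u\rangle+S\|y^j_k-y^\circ_k\|+2M\|y^i_k-y^j_k\|+CM\xi_k^{\rho_\kappa(s)}.$$

The two middle terms together have expectation at most $3RS^2/\alpha_k$. Sum over $j$ and $k$, and use convexity of $\Delta^j$ in its first argument:

$$\frac TN\,\mathbb E\operatorname{Gap}(\widehat y^{\,i}_T)\le\mathbb E\max_{u\in\mathcal X}\sum_{k<T}\langle\bar m_k,y^\circ_k-u\rangle+\sum_{k<T}\left(\frac{3RS^2}{\alpha_k}+CM\xi_k^{\rho_\kappa(s)}\right).$$

Write $\bar m_k=\bar g_k+e_k$. The $e_k$ are martingale differences with $\mathbb E\|e_k\|^2\le S^2$. Thus $\mathbb E\langle e_k,y^\circ_k\rangle=0$ and $\mathbb E\max_u\langle-\sum_{k<T}e_k,u\rangle\le DS\sqrt T$. Applying Lemma A.5 to $\bar g_k$, we find that the expected maximum above is at most

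$$\frac{\alpha_{T-1}D^2}2+\sum_{k<T}\frac{S^2}{2\alpha_k}+DS\sqrt T.$$

Since $\sum_{k<T}1/\alpha_k\le2\sqrt T/C_\alpha$, we obtain (7). ∎

### B. Proofs of the Lower Bounds

The hard functions have a small slope in a secret direction. Near the hyperplane orthogonal to that direction, the slope is visible only on a thin strip, which the oracle avoids. The next lemma hides the slope while preserving concavity and smoothness.

Fix an odd $C^\infty$ function $\psi$ that is the identity on $[-1,1]$, concave on $[0,\infty)$, and constant on $[2,\infty)$. Put $\chi(u)=|u|-|\psi(u)|$. Then $\chi$ is smooth, vanishes on $[-1,1]$, and satisfies $\chi''=|\psi''|$. Fix also an even $C^\infty$ function $\beta$ with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For $\kappa\in\{1,2\}$, define

$$H_\kappa(\tau,u)=u-\beta(\tau)\,\lambda\,\psi(u/\lambda)-\tau^\kappa\lambda\,\chi(u/\lambda),\qquad\lambda=\sqrt{1+\tau^2}.$$

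**Lemma B.1.** *The function $H_\kappa$ has the following properties.*

*(a) $H_\kappa(0,u)=u$.*

*(b) $H_\kappa(\tau,u)=(1-\beta(\tau))u$ for $|u|\le1$.*

*(c) $H_\kappa(\tau,\cdot)$ is concave whenever $\tau^\kappa\ge0$.*

*(d) Every partial derivative of order at least $\kappa+1$ is bounded on $\mathbb R^2$.*

*Proof.* Parts (a) and (b) follow from the definition. For (c), note that $\beta(\tau)\le|\tau|^\kappa$. Hence $\partial_u^2H_\kappa=-(\beta\psi''+\tau^\kappa|\psi''|)/\lambda\le0$ whenever $\tau^\kappa\ge0$.

For (d), let $f$ be $\psi$ or $\chi$. We claim that the derivatives of $\lambda f(u/\lambda)$ of order $k\ge1$ are $O(\lambda^{1-k})$. Replace $\lambda$ by $\sqrt{b^2+\tau^2}$. The resulting function of $(b,\tau,u)$ is homogeneous of degree one and smooth near the compact set $\{b^2+\tau^2=1,\ |u|\le3\}$. Homogeneity proves the claim for $|u|\le3\lambda$. On each component of $\{|u|>2\lambda\}$, the function is a fixed linear combination of $u$ and $\lambda$, so the claim holds there too.

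By the product rule, derivatives of $\tau^\kappa\lambda\chi(u/\lambda)$ of order $k\ge\kappa+1$ are $O(\lambda^{\kappa+1-k})=O(1)$. All derivatives of $\beta(\tau)\lambda\psi(u/\lambda)$ of positive order are bounded, because $\psi$ is bounded and $\beta'$ is supported in $[-2,2]$. ∎

From now on, put

$$\eta=\xi/3,\qquad\sigma=\max\{s,\kappa+1\},\qquad\mathcal H(t,v)=\eta^\sigma H_\kappa(t/\eta,v/\omega).$$

By Lemma B.1(d), derivatives of $H_\kappa$ of order $k\le\kappa$ are $O((1+|\tau|+|u|)^{\kappa+1-k})$. Since $\omega\ge\eta$, on $[-3,3]^2$ we have

$$\|\nabla^k\mathcal H\|\le C_k\,\eta^{\sigma-\max\{k,\kappa+1\}}\qquad(k\ge0), \tag{B.1}$$

with $C_k$ independent of $\xi$ and $\omega$. Fix a constant $\epsilon>0$ such that $\epsilon|\partial_t\mathcal H|\le1/2$ and $\epsilon|\partial_t^2\mathcal H|\le1/2$ on this square.

Any function that obeys (B.1) on a convex set satisfies the bounds of Assumption 3 with a constant independent of $\xi$ and $\omega$. To see this, consider first the order $\sigma$. The case $\sigma=\kappa+1$ is immediate. Otherwise $r=\lceil\sigma\rceil-1\ge\kappa+1$, and the $r$th derivatives at two points a distance $\delta$ apart differ by at most

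$$C\min\{\eta^{\sigma-r},\ \eta^{\sigma-r-1}\delta\}\le C\delta^{\sigma-r}.$$

Bounds of order $\sigma$ imply those of order $s\le\sigma$ with twice the constant.

For the minimization and margin cases we need joint convexity, which a partial Legendre transform supplies.

**Lemma B.2.** *Let $\kappa=2$, and on $[-2,2]^2$ define*

$$g(t,v)=\max_{|b|\le3}\big\{bt-\tfrac12b^2-\epsilon\mathcal H(b,v)\big\}.$$

*Then $g$ is convex and has the following properties.*

*(a) $\min_tg(t,v)=g(0,v)=-\epsilon\eta^\sigma v/\omega$.*

*(b) If $|v|\le\omega$, then $|g-t^2/2|\le\epsilon\eta^\sigma$. If also $|t|\ge2\eta$, then $g=t^2/2$.*

*(c) The function $g-t^2/2$ obeys (B.1), with other constants $C_k$.*

*Proof.* By Lemma B.1(c), $g$ is a maximum of convex functions of $(t,v)$. The expression being maximized is strictly concave in $b$. Its maximizer $b(t,v)$ lies in $[-5/2,5/2]$ and is the unique solution of

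$$b+\epsilon\,\partial_1\mathcal H(b,v)=t.$$

Taking $b=0$ gives $g(t,v)\ge-\epsilon\mathcal H(0,v)$. Equality holds at $t=0$, because $\mathcal H$ is even in its first argument. This proves (a).

For $|v|\le\omega$, Lemma B.1(b) gives $|\mathcal H(b,v)|\le\eta^\sigma$ for all $b$. If also $|t|\ge2\eta$, then $\mathcal H$ and $\partial_1\mathcal H$ vanish at $(t,v)$, so $b(t,v)=t$. This proves (b).

For (c), call a map *tame* if its derivatives of each order $k$ are $O(\eta^{-(k-2)_+})$. By (B.1), both $\eta^{3-\sigma}\nabla\mathcal H$ and $\Theta(b,v)=(b+\epsilon\partial_1\mathcal H(b,v),v)$ are tame.

A derivative of order $k\ge1$ of a composition is a sum of products. Each product contains one derivative of the outer map, of some order $k_0$, and $k_0$ derivatives of the inner map, of positive orders $k_1,\dots,k_{k_0}$ with sum $k$. Since $\sum_{i\ge0}(k_i-1)=k-1$, we have $\sum_{i\ge0}(k_i-2)_+\le(k-2)_+$. Thus compositions of tame maps are tame. The Jacobian of $\Theta$ has a bounded inverse, so the same expansion applied to $\Theta\circ\Theta^{-1}=\mathrm{id}$ shows by induction on $k$ that $\Theta^{-1}$ is tame.

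The envelope theorem gives

$$\nabla(g-t^2/2)=-\epsilon\,(\nabla\mathcal H)\circ\Theta^{-1},$$

which is $\eta^{\sigma-3}$ times a tame map. This is (B.1) for $k\ge1$. The case $k=0$ follows from $|g-t^2/2|\le\epsilon\max|\mathcal H|$. ∎

*Proof of Theorem 8.* We construct a function $f_0$ and a family $f_\theta$ indexed by unit vectors $\theta\in\mathbb R^d$.

*General case.* Take $\mathcal W=[-1,1]$ and $\mathcal Z=\mathbb B^d$. Write $t=w+1\in[0,2]$ and $v=\langle\theta,z\rangle$, and set

$$f_0=t+t^2/2,\qquad f_\theta=f_0+\epsilon\mathcal H(t,v).$$

Both functions are increasing and convex in $t$ by the choice of $\epsilon$. They are concave in $z$ by Lemma B.1(c), since $t\ge0$. By Lemma B.1(a), their saddle values are $0$ and $\epsilon\eta^\sigma/\omega$. The oracle replaces $t$ by $\max\{t,\xi\}$.

*Minimization and margin cases.* Take $\mathcal W=[-1,1]\times\mathbb B^d$ and $\mathcal Z=[-1,1]$. Write $w=(t,u)$ and $v=\langle\theta,u\rangle$, and set

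$$f_0=t^2/2,\qquad f_\theta=g(t,v).$$

By Lemma B.2, both functions are convex on $2\mathcal X$, and their minima on $\mathcal X$ are $0$ and $-\epsilon\eta^\sigma/\omega$. When $|t|<\xi$, the oracle replaces $t$ by a nearest point of $\{-\xi,\xi\}$.

In each construction, the map to $(t,v)$ is affine and nonexpansive. By (B.1) and Lemma B.2(c), all the functions therefore satisfy Assumption 3 after multiplication by $cM$, with $c$ independent of $d$, $\xi$, and $\omega$. We omit this factor. The constructions share three properties.

1. The optimal values of $f_\theta$ and $f_0$ differ by $\epsilon\eta^\sigma/\omega$.
2. $|f_\theta-f_0|\le\epsilon\eta^\sigma$ wherever $|v|\le\omega$.
3. $f_\theta=f_0$ near every returned point with $|v|<\omega$, because such a point has $|t|\ge\xi>2\eta$.

Run the method on $f_0$, and independently draw $\theta$ uniformly from the sphere. For a fixed vector $u$ with $\|u\|\le2$, the spherical cap bound [18, Lemma 2.2] gives

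$$\Pr\big(|\langle\theta,u\rangle|\ge\omega\big)\le2e^{-d\omega^2/8}.$$

Condition on the run and apply a union bound. With probability at least $1-2(Q+1)e^{-d\omega^2/8}\ge1/2$, the output and all returned points have $|v|<\omega$.

On this event, property 3 shows that the run on $f_\theta$ with the same random choices is identical. By properties 1 and 2, the errors of the common output on $f_0$ and on $f_\theta$ sum to at least

$$\epsilon\eta^\sigma(1/\omega-1)\ge\epsilon\eta^\sigma/(2\omega).$$

Hence either $f_0$ or some $f_\theta$ has expected error at least $\epsilon\eta^\sigma/(8\omega)$. This proves (8). ∎

*Proof of Theorem 9(b).* Let $U$ have a smooth density supported in $(-1,1)$, with $\mathbb EU=0$ and $\Pr(U<0)\ne1/2$. The function $h(u)=\mathbb E|u-U|$ is smooth and convex, and it equals $|u|$ for $|u|\ge1$. Since $h'(0)\ne0$, we have $h(0)>\min h$.

Put $f_\pm(w)=\eta^sh(\pm w/\eta)$. Their derivatives of order $k\ge1$ are $O(\eta^{s-k})$. The argument following (B.1) shows that $cMf_\pm$ satisfy Assumption 3 on $[-2,2]$.

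The oracle moves any $w$ with $|w|<\xi$ to a nearest point of $\{-\xi,\xi\}$. The two functions then produce identical answers. For every output $w$, convexity gives $f_+(w)+f_-(w)\ge2\eta^sh(0)$, while both minima equal $\eta^s\min h$. One of the two instances therefore has expected error at least $cM\eta^s(h(0)-\min h)$. ∎
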